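# Exact Assortment Optimization under the Mixed-Logit Model in Smoothed Polynomial Time, for Any Number of Customer Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact solution of the assortment problem under the mixed-logit model. The problem is NP-hard with two customer classes, yet instances with random prices and thousands of classes have been solved to optimality. We prove that small random perturbations of the prices make it tractable for arbitrarily many classes, provided that market shares are balanced. Suppose each of the $m$ prices receives an independent shock of density at most $\phi$. Under any matroid constraint, a deterministic algorithm lists all locally optimal assortments, and hence finds an optimal one, in expected time $O(n\,m^{O(1+\phi\chi)})$. Here $n$ is the number of classes, $\chi$ is a second-moment measure of taste heterogeneity, and the leading constant depends only on $\phi$ and the balance parameter. We also prove that, under the randomized Exponential Time Hypothesis, the exponent $\phi\chi$ is optimal up to an absolute constant factor, even without constraints.

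**Notation:** We write $[m]=\{1,\dots,m\}$, $t_+=\max(t,0)$ and $g(S)=\sum_{j\in S}g_j$. The sets $S+j$ and $S-j$ are obtained by adding and removing $j$. In all formal statements and proofs, constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 1 Introduction

A retailer planning an assortment must decide which products to offer, knowing that each product draws demand away from the others. The mixed-logit model (MMNL) describes this substitution by dividing customers into classes, each with its own multinomial logit (MNL) model. With enough classes it approximates any random utility model (McFadden and Train, 2000). Large numbers of classes arise routinely when a random-coefficients model is approximated by sampling.

The worst-case theory is discouraging. The problem is NP-hard with two classes (Rusmevichientong et al., 2014). With $n$ classes it is hard to approximate within $n^{1-\delta}$ for any $\delta>0$ (Désir et al., 2022).

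Computational experience is much better. Using outer-approximation and supermodular cuts, Pham and Mai (2024) solve to optimality instances with up to 1000 products, and others with up to 5000 classes. Their prices are drawn at random, and on the instances with many classes they do best by aggregating the classes into a few groups. This raises two questions. Can random prices make exact optimization provably easy when the number of classes is unbounded? If so, what replaces $n$ as the measure of difficulty? We answer both questions for markets with balanced shares.

**Our contributions:**

(i) We give an exact algorithm whose expected running time is linear in the number of classes and polynomial in the number of products (Theorem 1). Only the price shocks are random, with arbitrary bounded densities. An adversary chooses the base prices, the class probabilities, the preferences and the constraint, subject to the balance condition. The algorithm lists every local optimum. It applies to all matroid constraints, and to any fixed number of capacity constraints with bounded integer coefficients.

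(ii) We determine the exponent. It is $O(1+\phi\chi)$, where $\chi$ acts as an effective number of classes. Under the randomized Exponential Time Hypothesis, no algorithm improves it by more than a constant factor (Theorem 2).

**Paper outline:** Section 2 reviews the literature. Section 3 formulates the problem and states the results. Section 4 develops the algorithm, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Literature review

Exact methods for the MMNL assortment problem use linear formulations (Bront et al., 2009; Méndez-Díaz et al., 2014), conic formulations (Şen et al., 2018) and cutting planes (Pham and Mai, 2024). Khalid and Sturt (2025) develop exact methods for sample average approximations. These methods come without polynomial running-time bounds. Polynomial guarantees concern approximation. Désir et al. (2022) give a fully polynomial approximation scheme for fixed $n$, while Berbeglia and Joret (2020) and Pham and Mai (2024) give factors that depend on the price ratio.

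Smoothed analysis was introduced by Spielman and Teng (2004). We use the bounded-density model of Beier and Vöcking (2006), who treat linear objectives. The closest earlier results concern a fixed number $d$ of perturbed linear objectives (Röglin and Teng, 2009; Moitra and O'Donnell, 2012; Brunsch and Röglin, 2015). For quasiconcave densities, the last of these papers bounds the expected number of Pareto optima by $O(m^{2d}\phi^d)$. The smoothed bound of Kelner and Nikolova (2007) for quasi-concave minimization is similarly exponential in the rank. An MMNL objective depends on $2n$ linear forms, so bounds of this type are not polynomial when $n$ grows.

Two other lines of work are related. Dey et al. (2021) prove that branch-and-bound is polynomial on random binary linear programs with a fixed number of constraints. Angel et al. (2017) prove that one local optimum of a smoothed max-cut instance on the complete graph is found in polynomial time. To our knowledge, no earlier result gives exact smoothed polynomial time for the MMNL problem with unboundedly many classes.

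Our proof borrows several ideas. Fixing variables with large reduced costs is the core technique of Balas and Zemel (1980). Enumerating a low-dimensional net is standard in approximation schemes for dense problems (Frieze and Kannan, 1999). Eldan (2018) uses Gaussian width to measure the complexity of functions on the cube. Reconstructing a solution while withholding some of the randomness follows the witness method of Moitra and O'Donnell (2012). We combine these ideas across all scales, down to single products, and show that each halving of the scale costs only a constant factor.

## 3 Constrained Assortment Problem under the Smoothed MMNL Model

### 3.1 Problem Formulation

Class $i\in[n]$ has probability $\rho_i>0$, no-purchase weight $v_{i0}>0$, and weight $v_{ij}\ge0$ for product $j\in[m]$. Every product has positive weight in some class. Given a family $\mathcal X$ of feasible assortments, the problem is
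$$
\max_{S\in\mathcal X}\ F(S)=\sum_{i\in[n]}\rho_i\frac{\sum_{j\in S}r_{ij}v_{ij}}{\Psi_i(S)},\qquad \Psi_i(S)=v_{i0}+\sum_{j\in S}v_{ij}. \tag{Assort}
$$
The prices are $r_{ij}=\bar r_{ij}+\xi_j$. The base prices $\bar r_{ij}\ge0$ are arbitrary, and the shocks $\xi_j\ge0$ are independent with densities at most $\phi$. We scale so that $r_{ij}\le1$ always holds, which gives $\phi\ge1$.

Fix bounds $0<L_i\le\Psi_i(S)\le U_i$ valid for all $S\in\mathcal X$. One can always take $L_i=v_{i0}$ and $U_i=\Psi_i([m])$. Define
$$
p_{ij}=\frac{v_{ij}}{L_i},\quad q_j=\sum_i\rho_ip_{ij}^2,\quad \pi_j=\sum_i\rho_i\frac{v_{ij}}{U_i},\qquad
\chi=\sum_j\frac{q_j}{\pi_j},\quad \kappa=m\,\frac{\max_jq_j}{\min_j\pi_j}.
$$
When product $j$ is offered, $\pi_j$ is a lower bound on its market share and $q_j$ is an upper bound on the second moment of its choice probability. Note that $\chi\le\kappa$.

The parameter $\chi$ is an effective number of classes. Suppose that $L_i=v_{i0}$ and $U_i\le Rv_{i0}$. Then $\chi\le nR^2$. If also $q_j\le A(\sum_i\rho_ip_{ij})^2$ for every $j$, then $\chi\le AR^2$, whatever $n$ is.

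The balance parameter $\kappa$ is bounded when choice probabilities are of order $1/m$. For example, let the weights $v_{ij}\in[1,2]$ be arbitrary. If $v_{i0}\ge\varepsilon m$ for all $i$, or if all feasible assortments have at least $\varepsilon m$ products, one can take $\kappa\le4(2+\varepsilon)/\varepsilon^2$. The first two benchmark families of Şen et al. (2018) are of this kind.

Without perturbation, the problem is NP-hard even for bounded $\kappa$, by the usual reduction from Partition. Take two equally likely classes, unit prices, $v_{i0}=m$, weights $1+c_j$ and $1-c_j$ with $|c_j|\le1/2$, and the constraint $|S|=m/2$. By strict concavity, the revenue reaches $1/3$ exactly when $c(S)=0$.

### 3.2 Main Results

When $\mathcal X$ is the family of bases of a matroid, call $S\in\mathcal X$ a *local optimum* if no base $S-j+k$ has larger revenue. Our upper bounds count arithmetic operations on reals, including square roots and comparisons, and calls to a feasibility or independence oracle.

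**Theorem 1.** *Let $\mathcal X$ be the family of bases of any matroid. There is a deterministic algorithm that lists all local optima of (Assort) for every realization of the prices, and hence returns an optimal assortment. Its expected running time is*
$$
n\cdot e^{O((1+\phi\kappa)^6)}\cdot m^{O(1+\phi\chi)} .
$$
*The expected number of local optima obeys the same bound without the factor $n$.*

**Corollary 1.** *An optimal assortment can be found within the same bound when $\mathcal X$ consists of the independent sets of a matroid. If the products are partitioned into $T$ categories and feasibility depends only on the number offered from each, the bound holds with an additional factor $(m+1)^T$.*

*Proof.* In the first case, $\mathcal X$ is the union of the base families of at most $m+1$ truncations. In the second, it is the union of the base families of at most $(m+1)^T$ partition matroids. ∎

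The first case includes the unconstrained and cardinality-constrained problems. The second includes $k$ capacity constraints with coefficients in $\{0,\dots,B\}$, with $T\le(B+1)^k$.

The randomized Exponential Time Hypothesis (ETH) states that, for some $c_0>0$, no bounded-error algorithm solves 3-SAT on $V$ variables in time $2^{c_0V}$ for all large $V$. In the next theorem, an algorithm may read as many digits of the prices as it wishes.

**Theorem 2.** *Assume randomized ETH. There are constants $c,C_1>0$ with the following property. For all integers $\phi,\chi_0\ge C_1$ there is a $\kappa_0$ such that no algorithm solves (Assort) with probability at least $2/3$ in time $(m+n)^{c\phi\chi_0}$ on all large instances with $\chi\le\chi_0$ and $\kappa\le\kappa_0$. This holds without constraints, and with class-independent prices that are uniform on intervals of length $1/\phi$.*

## 4 A Multiscale Exact Algorithm

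Throughout this section, $\mathcal X$ is the family of bases of a matroid, and
$$\lambda=1+12\phi\chi,\qquad \Lambda=1+12\phi\kappa\ \ge\lambda .$$

We represent an assortment by a state vector that records the numerators and denominators of all classes. If the state of a local optimum is known to within $\eta$, only $O(\Lambda\eta)$ products should remain undecided. The states that these products can generate are covered by a bounded number of balls of radius $\eta/2$, regardless of $n$. We repeat this step about $\log_2m$ times. The main difficulty is that the states we visit depend on the same shocks that are supposed to keep the undecided set small.

### 4.1 States and Scores

Let $H$ be the space of vectors $(D_i,R_i)_{i\in[n]}$ with inner product $\sum_i\rho_i(D_iD_i'+R_iR_i')$. Put $b=(2\max_jq_j)^{1/2}$ and
$$
a_j'=\frac1b(p_{ij},\bar r_{ij}p_{ij})_i,\qquad a_j''=\frac1b(0,p_{ij})_i,\qquad a_j=a_j'+\xi_ja_j''.
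$$
All three vectors have norm at most $\alpha_j:=\max\{\sqrt{2q_j}/b,\ \Lambda^{-1/2}\}\le1$.

The *state* of $S$ is $z(S)=\sum_{j\in S}a_j$. A vector $y\in H$ defines *scores* $g_j(y)=\langle a_j,y\rangle$, which satisfy $\|g(y)-g(y')\|_\infty\le\|y-y'\|$.

A base $B$ is *optimal* for $g\in\mathbb R^m$ if it maximizes $g(B)$. The greedy algorithm finds such a base. It is *$\delta$-optimal* for $g$ if it is optimal for some $g'$ with $\|g'-g\|_\infty\le\delta$. Wherever a score vector is expected, $y\in H$ stands for $g(y)$.

**Proposition 1.** *There is a 1-Lipschitz map $\Gamma:H\to H$, independent of $\xi$ and computable in $O(n)$ operations, with the following properties.*

*(a) Every local optimum $S$ is 1-optimal for $\Gamma z(S)$.*

*(b) Call $y$ admissible if $\|y-\Gamma z\|\le m/\Lambda$ for some $z\in H$. There are numbers $\nu_j$ such that $g_j(y)$ has density at most $\nu_j$ for each fixed admissible $y$, and*
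$$\sum_j\nu_j\le\Lambda,\qquad \sum_j\alpha_j^2\nu_j\le\lambda .$$

*Proof.* Let $f(D,R)=\sum_i\rho_iR_i/D_i$ on the convex set
$$\Omega=\{(D,R):1\le D_i\le U_i/L_i,\ 0\le R_i\le D_i\ \text{ for all }i\}.$$
With $o=(v_{i0}/L_i,0)_i$, every base satisfies $o+bz(S)\in\Omega$ and $F(S)=f(o+bz(S))$. The gradient of $f$ in $H$ is $(-R_i/D_i^2,\,1/D_i)_i$. It is 3-Lipschitz on $\Omega$, because the Hessian of $R_i/D_i$ has absolute row sums at most 3. Define
$$\Gamma z=\frac1{3b}\nabla f\big(\Pi_\Omega(o+bz)\big),$$
where $\Pi$ denotes nearest-point projection. This map is 1-Lipschitz, and the projection splits into $n$ planar projections.

(a) If $S-j+k$ is a base, smoothness gives
$$0\ge F(S-j+k)-F(S)\ge3b^2\left(\langle\Gamma z(S),a_k-a_j\rangle-\tfrac12\|a_k-a_j\|^2\right).$$
Thus $g_k-g_j\le2$ at $\Gamma z(S)$. Raise the scores in $S$ by 1 and lower all others by 1. No exchange now improves $S$, so $S$ is a maximum-weight base.

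(b) The slope of $g_j(y)$ in $\xi_j$ is $\langle a_j'',y\rangle$. For every $z$ we have $\langle a_j'',\Gamma z\rangle\ge\pi_j/(3b^2)$. Also $m/\Lambda\le m/(12\kappa)\le\pi_j/(6b^2)$. So the slope is at least $\pi_j/(6b^2)$ for admissible $y$, and we may take $\nu_j=6b^2\phi/\pi_j$. Then $\sum_j\nu_j\le12\phi\kappa$ and $\sum_j\alpha_j^2\nu_j\le12\phi\chi+1$. ∎

### 4.2 Undecided Products

For a score vector $g$, define the *threshold* and the *margin* of product $j$ by
$$
\tau_j(g)=\max_{\text{circuits }O\ni j}\ \min_{k\in O-j}g_k,\qquad \mu_j(g)=|g_j-\tau_j(g)| .
$$
Loops and coloops have infinite margin. The *pool* of undecided products is
$$K(g,\delta)=\{j:\mu_j(g)\le2\delta\}.$$
For $J\subseteq[m]$, let $\tau_j^{J,\pm}(g)$ be the threshold after all scores in $J$ are replaced by $\pm\infty$. It depends only on the scores outside $J$. It is either identically infinite or 1-Lipschitz in $\|\cdot\|_\infty$.

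We use two standard exchange properties of bases $B,B'$ (Brualdi, 1969). For each $j\in B\setminus B'$ there is $k\in B'\setminus B$ such that both $B-j+k$ and $B'+j-k$ are bases. There is also a bijection $j\mapsto j'$ from $B\setminus B'$ to $B'\setminus B$ such that every $B-j+j'$ is a base.

**Proposition 2.** *Let $B$ be optimal for $g$.*

*(a) If $\|g-g'\|_\infty\le\varepsilon$, then $K(g,\delta)\subseteq K(g',\delta+\varepsilon)$. All bases that are $\delta$-optimal for $g$ agree outside $K(g,\delta)$.*

*(b) Every base $B'$ satisfies $g(B)-g(B')\ge\frac12\sum_{j\in B\triangle B'}\mu_j(g)$.*

*(c) If $g'$ differs from $g$ in at most $s$ coordinates, some base $B'$ optimal for $g'$ has $|B\triangle B'|\le2s$.*

*(d) If $J\subseteq B$, then $\tau_j(g)=\tau_j^{J,+}(g)$ for $j\in J$. If $J\cap B=\emptyset$, then $\tau_j(g)=\tau_j^{J,-}(g)$ for $j\in J$.*

*Proof.* Loops and coloops can be ignored. For any other $j$,
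$$\max_{B'\ni j}g(B')-\max_{B'\not\ni j}g(B')=g_j-\tau_j(g). \tag{1}$$
Indeed, the left side is $g_j$ minus a quantity independent of $g_j$, and the greedy algorithm shows that it changes sign at $g_j=\tau_j(g)$.

Part (a) follows because the right side of (1) is 2-Lipschitz. For (b), use the exchange bijection. By (1), $g_j-g_{j'}\ge\max(\mu_j,\mu_{j'})$, and we sum over $j\in B\setminus B'$.

Next, let $B'$ be a best base among those that disagree with $B$ on $j$. Symmetric exchange gives bases $B\triangle\{j,k\}$ and $B'\triangle\{j,k\}$ of total weight $g(B)+g(B')$. The second weighs at most $g(B)$, so the first weighs at least $g(B')$. Hence $B'$ can be chosen one exchange away from $B$. If only $g_j$ changes, then $B$ or this $B'$ is optimal. Part (c) follows by induction.

The same observation gives $\tau_j(g)=\max\{g_k:k\notin B,\ B-j+k\in\mathcal X\}$ for $j\in B$. Raising the scores in $J\subseteq B$ keeps $B$ optimal and leaves this expression unchanged. This proves the first half of (d), and the second half is symmetric. ∎

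For $K\subseteq[m]$, define the ellipsoid
$$
\mathcal E(K)=\Big\{\sum_{j\in K}(t_j'a_j'+t_j''a_j''):\ \sum_{j\in K}(t_j'^2+t_j''^2)\le2|K|\Big\}.
$$
It grows with $K$ and contains every $\sum_{j\in K}t_ja_j$ with $|t_j|\le1$. For a given $K$, it does not depend on $\xi$. A *$\delta$-net* of a set is a subset that comes within distance $\delta$ of each of its points.

**Proposition 3.** *Let $x=|K|/\delta$. Then $\mathcal E(K)$ has a $\delta$-net of at most $(1+32x^2)^{16x^2}$ points.*

*Proof.* Put $k=2|K|$ and write $\mathcal E(K)=\{At:\|t\|_2\le\sqrt k\}$. The squared singular values of $A$ sum to at most $k$. The right singular vectors with singular value above $\delta/(2\sqrt k)$ therefore span a space of dimension $d\le16x^2$. Projecting $t$ onto this space changes $At$ by at most $\delta/2$.

If $d>0$, round the $d$ coordinates toward zero to multiples of $\delta/(2\sqrt{kd})$. This changes $At$ by at most another $\delta/2$. Each coordinate then takes at most $1+4k\sqrt d/\delta\le1+32x^2$ values. ∎

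The net can be generated in $n\,m^{O(1)}$ operations per point. An approximate singular value decomposition suffices and changes only the constants.

### 4.3 Counting Nearly Stationary States

Let $\mathcal P=\operatorname{conv}\{z(B):B\in\mathcal X\}$. It lies in $\mathcal E([m])$ and has diameter at most $m$. Define
$$
\mathcal Z_\eta=\{z\in\mathcal P:\ z\text{ maximizes }\langle y,\cdot\rangle\text{ over }\mathcal P\text{ for some }y\text{ with }\|y-\Gamma z\|\le\eta\}.
$$
These sets grow with $\eta$. Each $z\in\mathcal Z_\eta$ is a convex combination of states of bases that are $\eta$-optimal for $\Gamma z$. Let $\operatorname{pk}(\eta)$ be the largest number of points of $\mathcal Z_\eta$ with pairwise distances greater than $\eta/2$.

Put $C=2^{70}$; we make no attempt to optimize constants. The *scales* are the numbers $\eta=m,m/2,m/4,\dots$ that are at least $8C\Lambda$. For $z\in\mathcal Z_\eta$, let
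$$Q(z,\eta)=\{z'\in z+\mathcal E(K(\Gamma z,2\eta)):\ \|z'-z\|\le2\eta\}.$$
A *test vector* at scale $\eta$ is a vector
$$
y=\Gamma z'+z'-z'',\qquad z\in\mathcal Z_\eta,\quad z',z''\in Q(z,\eta),\quad\|z'-z''\|\le m/\Lambda. \tag{2}
$$
We use two *weightings* $(w,\ell)$, namely $(\mathbf 1,\Lambda)$ and $(\alpha,\lambda)$. Both satisfy $\Lambda^{-1/2}\le w_j\le1$ and $\sum_jw_j^2\nu_j\le\ell$. A scale $\eta$ is *regular* if, for every test vector $y$ and both weightings,
$$
\sum_{j:\ \mu_j(y)\le2w_j\delta}w_j\le C\ell\delta\qquad\text{for all }\delta\ge\frac{\eta}{8C\ell}. \tag{3}
$$
For the first weighting, (3) says that $|K(y,\delta)|\le C\Lambda\delta$. The second weighting gives the sharp exponent.

**Proposition 4.** *There is a number $M=e^{O(\Lambda^3)}m^{O(\lambda)}$, independent of $\xi$, such that $\operatorname{pk}(\eta)\le M$ whenever $\eta$ is a scale and all larger scales are regular.*

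*Proof.* For $\eta\ge m/(2\Lambda)$, Proposition 3 with $K=[m]$ and $\delta=\eta/4$ gives $\operatorname{pk}(\eta)\le e^{O(\Lambda^3)}$. It remains to prove that
$$\operatorname{pk}(\eta/2)\le e^{O(\lambda)}\operatorname{pk}(\eta)$$
for every regular scale $\eta\le m/\Lambda$. The set $\mathcal Z_\eta$ has an $\eta/2$-net of at most $\operatorname{pk}(\eta)$ points. Fix a net point $z_1$, and let $y_1$ certify that $z_1\in\mathcal Z_\eta$. We bound the number of $\eta/4$-separated points of $\mathcal Z_{\eta/2}$ within distance $\eta/2$ of $z_1$.

Let $\bar z=\Pi_{\mathcal P}(z_1+\Gamma z_1)$ and $y=\Gamma z_1+z_1-\bar z$. Then $\bar z$ maximizes $\langle y,\cdot\rangle$ over $\mathcal P$. Since $z_1=\Pi_{\mathcal P}(z_1+y_1)$, we have
$$\|y-\Gamma z_1\|=\|z_1-\bar z\|\le\eta.$$
Both $z_1$ and $\bar z$ are thus convex combinations of states of bases that are $\eta$-optimal for $\Gamma z_1$. Proposition 2(a) gives $\bar z\in Q(z_1,\eta)$, so $y$ is a test vector.

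Let $z_2\in\mathcal Z_{\eta/2}$ have certificate $y_2$ and satisfy $\|z_2-z_1\|\le\eta/2$. Then $\|y-y_2\|\le2\eta$ and $\|\bar z-z_2\|\le3\eta/2$. Therefore
$$\langle y,\bar z-z_2\rangle\le\langle y-y_2,\bar z-z_2\rangle\le3\eta^2 .$$
So all the points to be counted lie in the cap $\mathcal C=\{z\in\mathcal P:\langle y,z(B)-z\rangle\le3\eta^2\}$, where $B$ is optimal for $y$.

Let $G$ be a standard Gaussian vector in $H$, and let $t=\eta/\sqrt\lambda$. For $z\in\mathcal C$, Proposition 2(b) gives
$$
\langle G,z-z(B)\rangle\le\frac{3\eta^2}t+\max_{B'}\Big\langle G+\frac yt,\ z(B')-z(B)\Big\rangle
\le\frac{3\eta^2}t+\sum_j\Big(|\langle G,a_j\rangle|-\frac{\mu_j(y)}{2t}\Big)_+ .
$$
Let $\gamma$ be a standard normal variable. Since $\|a_j\|\le\alpha_j$, the expectation of the last sum is at most
$$
\int_0^\infty\Pr(|\gamma|>u)\sum_{j:\ \mu_j(y)\le2\alpha_jtu}\alpha_j\ du
\le C\lambda t\int_0^\infty\max(1,u)\Pr(|\gamma|>u)\,du\le2C\lambda t,
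$$
where we used (3). Hence $\mathbb E\sup_{z\in\mathcal C}\langle G,z\rangle=O(\eta\sqrt\lambda)$.

Sudakov's inequality states that this expectation is $\Omega(\varepsilon\sqrt{\ln N})$ for any set containing $N$ points at pairwise distances at least $\varepsilon$ (Vershynin, 2018, Section 7.4). Taking $\varepsilon=\eta/4$ gives $\ln N=O(\lambda)$. ∎

### 4.4 Irregular Scales Are Rare

Test vectors depend on $\xi$, so Proposition 1(b) does not apply to them directly. We show that if a set $J$ of products is nearly tied at a test vector, then that vector can be approximately recovered from a short list built without the shocks in $J$.

**Proposition 5.** *The probability that $\eta$ is the largest irregular scale is at most $e^{O(\Lambda^6)}m^{O(\lambda)}2^{-\eta}$.*

*Proof.* Suppose that $\eta$ is the largest irregular scale. Then
$$
\operatorname{pk}(2\eta)\le M,\qquad |K(\Gamma z,\delta)|\le C\Lambda\delta\quad\text{for all }z\in\mathcal Z_\eta,\ \delta\ge\eta. \tag{4}
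$$
For $\eta=m$ both claims are trivial. Otherwise they follow from Proposition 4 and the regularity of $2\eta$.

**Step 1: many witnesses.** Take $y,z,z',z''$ as in (2), and $(w,\ell)$ and $\delta$ that violate (3). Then $1\le\delta<m$. Round $\delta$ up to an integer. The sum in (3) now exceeds $C\ell\delta/2$.

At least half of this weight lies on one side of a base optimal for $y$. So there is a set $K_1$ of products with $\mu_j(y)\le2w_j\delta$, contained in that base or disjoint from it, such that
$$w(K_1)\ge C\ell\delta/4\ge\eta/32.$$
Choose the sign $+$ or $-$ accordingly, and abbreviate $\tau_j^{J,\pm}$ to $\tau_j^J$. Put $s=\lfloor\eta/64\rfloor$. By Proposition 2(d), every $s$-subset $J\subseteq K_1$ satisfies
$$|g_j(y)-\tau_j^J(y)|\le2w_j\delta\qquad(j\in J). \tag{5}$$
Choosing the elements of $J$ one at a time also gives
$$
\sum_{J\subseteq K_1,\,|J|=s}\ \prod_{j\in J}w_j\ \ge\ \frac{(w(K_1)-s)^s}{s!}\ \ge\ \frac{(C\ell\delta/8)^s}{s!}. \tag{6}
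$$

There are at most $4m$ choices of the weighting, the sign and the integer $\delta\ge\eta/(8C\ell)$. Fix one. For each $s$-set $J\subseteq[m]$, we construct a list $Y_J$ with three properties:

- It depends only on $(\xi_j)_{j\notin J}$.
- It always consists of at most $M'=Me^{O(\Lambda^6)}$ admissible vectors.
- If (4) holds, every test vector satisfying (5) is within $\delta'=\delta/\sqrt\Lambda$ of $Y_J$.

If some $\tau_j^J$ with $j\in J$ is infinite, (5) is impossible and we take $Y_J=\emptyset$. All sets below are semialgebraic, so the choices can be made measurably. When checking the third property, we assume (4) and let $y,z,z',z''$ satisfy (2) and (5).

**Step 2: locating $z$ without the shocks in $J$.** Let $\tilde{\mathcal Z}_\varepsilon$ be the set $\mathcal Z_\varepsilon$ for the instance in which $\xi_j=0$ for all $j\in J$. The map $\Gamma$ is the same in both instances.

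Write a point of $\mathcal Z_\varepsilon$ as a convex combination of states of bases optimal for its certificate. Replace each base using Proposition 2(c), keeping the certificate. The exchanges move the point by at most $2s$, and the change in the vectors $a_j$ moves it by at most $s$. As $3s\le\eta/2$, the point is within $\eta/2$ of $\tilde{\mathcal Z}_{\varepsilon+\eta/2}$. The same holds with the two instances interchanged.

Choose a maximal set $Z_J\subseteq\tilde{\mathcal Z}_{3\eta/2}$ with pairwise distances greater than $2\eta$. Moving its points into $\mathcal Z_{2\eta}$ shows that $|Z_J|\le\operatorname{pk}(2\eta)$. If $|Z_J|>M$, set $Y_J=\emptyset$. Under (4) this does not happen, and some $z_0\in Z_J$ satisfies $\|z-z_0\|\le3\eta$.

**Step 3: recovering the pool.** Put $\theta=\max(\eta,\delta)$. For each $z_0\in Z_J$, replace the unknown scores by their thresholds:
$$
\hat g_j=\begin{cases}g_j(\Gamma z_0),&j\notin J,\\ \tau_j^J(\Gamma z_0),&j\in J.\end{cases}
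$$
Let $\hat B$ be optimal for $\hat g$, and let $\hat K=J\cup K(\hat g,19\theta)$. Discard $z_0$ if $|\hat K|>37C\Lambda\theta$. Otherwise define
$$\mathcal R=z(\hat B\setminus\hat K)+2\mathcal E(\hat K).$$
None of these objects depends on the shocks in $J$.

Consider the point $z_0$ found in Step 2. From (2), $\|y-\Gamma z_0\|\le9\eta$ and $\|y-\Gamma z\|\le6\eta$. By (5), $\|\hat g-g(y)\|_\infty\le9\eta+2\delta$. Hence $\|\hat g-g(\Gamma z)\|_\infty\le17\theta$, and Proposition 2(a) gives
$$K(\Gamma z,2\eta)\subseteq\hat K\subseteq J\cup K(\Gamma z,36\theta).$$
By (4), this $z_0$ is not discarded. Moreover, $z$ is a convex combination of states of bases that are $18\theta$-optimal for $\hat g$. These bases agree with $\hat B$ outside $\hat K$. Thus $z\in z(\hat B\setminus\hat K)+\mathcal E(\hat K)$, and therefore $z',z''\in\mathcal R$.

**Step 4: building the list.** For each remaining $z_0$, consider the set of admissible vectors
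$$\{\Gamma x'+x'-x'':\ x',x''\in\mathcal R,\ \|x'-x''\|\le m/\Lambda\}.$$
Pairs of points from a $\delta'/6$-net of $\mathcal R$ give a cover of this set by balls of radius $\delta'/2$. From each ball that meets the set, put one point of the intersection into $Y_J$.

Since $\theta/\delta\le8C\Lambda$, we have $|\hat K|/\delta'=O(\Lambda^{5/2})$. By Proposition 3, each $z_0$ contributes $e^{O(\Lambda^6)}$ points. All three properties now hold.

**Step 5: counting.** Call $J$ *flagged* if some $y^\circ\in Y_J$ satisfies
$$|g_j(y^\circ)-\tau_j^J(y^\circ)|\le4w_j\delta\qquad\text{for all }j\in J.$$
Condition on the shocks outside $J$. This fixes $Y_J$ and the thresholds $\tau_j^J(y^\circ)$. For each $y^\circ$, the scores $g_j(y^\circ)$ with $j\in J$ are independent, with densities at most $\nu_j$. So $J$ is flagged with probability at most $M'\prod_{j\in J}8\delta w_j\nu_j$. It follows that
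$$
\mathbb E\sum_{J\text{ flagged}}\ \prod_{j\in J}w_j\le M'\frac{(8\delta\sum_jw_j^2\nu_j)^s}{s!}\le M'\frac{(8\ell\delta)^s}{s!}.
$$
On the event of Step 1, every $s$-subset of $K_1$ is flagged, because $\delta'\le w_j\delta$. By (6) and Markov's inequality, that event has probability at most
$$M'(64/C)^s=M'2^{-64s}\le2^{64}M'2^{-\eta}.$$
Summing over the $4m$ choices completes the proof. ∎

### 4.5 The Algorithm

A *node* $(B,K)$ represents all sets that agree with $B$ outside $K$.

**Algorithm 1: Multiscale Enumeration**

1. Let $\mathcal L$ contain one base optimal for $\Gamma(0)$, and let $\mathcal N=\{(\emptyset,[m])\}$.
2. For each scale $\eta$ in decreasing order, put $\delta=\eta/(8C\Lambda)$ and do the following.
   - (a) If $|\mathcal L|>M$, go to step 3.
   - (b) For each $B\in\mathcal L$, put $z=z(B)$ and generate a $\delta$-net of $z+\mathcal E(K(\Gamma z,2\eta))$. For each net point $z'$ with $\|z'-z\|\le2\eta$, compute a base $B'$ optimal for $\Gamma z'$ and the pool $K'=K(\Gamma z',2\delta)$.
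   - (c) If some $|K'|>\eta/4$, go to step 3.
   - (d) Replace $\mathcal N$ by the set of all pairs $(B',K')$ just computed. Among the bases $B'$ with $\|z(B')-z'\|\le\eta/2$, choose a maximal family whose states are pairwise more than $\eta/4$ apart. Make it the new $\mathcal L$.
3. Enumerate the sets represented by $\mathcal N$. Output the local optima among them, and one of largest revenue.

*Proof of Theorem 1.* We claim that at the start of round $\eta$:

- the states of $\mathcal L$ lie in $\mathcal Z_\eta$ and are pairwise more than $\eta/2$ apart;
- the state of every local optimum is within $\eta$ of a state of $\mathcal L$;
- every local optimum is represented in $\mathcal N$.

These claims hold initially, because $\mathcal P$ has diameter at most $m$ and every state has norm at most $m$.

Suppose that they hold for $\eta$ and that the round is completed. Let $S$ be a local optimum, and choose $B\in\mathcal L$ with $z=z(B)$ within $\eta$ of $z(S)$. By Proposition 1(a) and the first claim, both $S$ and $B$ are $2\eta$-optimal for $\Gamma z$. Thus $z(S)\in z+\mathcal E(K(\Gamma z,2\eta))$, and step (b) examines a point $z'$ within $\delta$ of $z(S)$.

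Since $\delta\ge1$, the base $S$ is $2\delta$-optimal for $\Gamma z'$. So $(B',K')$ represents $S$, and $\|z(B')-z(S)\|\le|K'|\le\eta/4$. In particular, $B'$ passes the test in step (d), and the new list has a state within $\eta/2$ of $z(S)$. Every base that passes this test has its state in $\mathcal Z_{\eta/2}$, with certificate $\Gamma z'$. The claims follow by induction. The third claim shows that the output is correct whenever the loop ends.

Step (a) and Proposition 3 bound the number of net points in a round by $Me^{O(\Lambda^3)}$. Each costs $n\,m^{O(1)}$ operations. It remains to bound the cost of step 3.

If $\eta$ and all larger scales are regular, round $\eta$ is completed. Indeed, $|\mathcal L|\le\operatorname{pk}(\eta)\le M$. Also each $\Gamma z'$ is a test vector, so $|K'|\le2C\Lambda\delta=\eta/4$.

Consequently, if $\eta^*$ is the largest irregular scale, every final node has $|K|\le\eta^*$. If no scale is irregular, including when there are no scales, then $|K|=O(\Lambda)$. By Proposition 5, the expected number of enumerated sets is at most
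$$
Me^{O(\Lambda^3)}\Big(2^{O(\Lambda)}+\sum_{\text{scales }\eta}2^{\eta}\cdot e^{O(\Lambda^6)}m^{O(\lambda)}2^{-\eta}\Big)=e^{O(\Lambda^6)}m^{O(\lambda)} .
$$
Each set is checked in $n\,m^{O(1)}$ operations. ∎

## 5 A Matching Lower Bound

We reduce from 1-in-3-SAT, in which each clause has three literals and exactly one must be true. By the sparsification lemma (Impagliazzo et al., 2001) and the linear-size reduction of Schaefer (1978), randomized ETH excludes time $2^{c_0'V}$ for this problem on $V$ variables, for some $c_0'>0$.

Fix $\sigma=1/\phi$ smaller than a suitable absolute constant, fix an integer $d$, and let $V$ be large. We first encode the formula in a quadratic program. We then realize that program with groups of products so large that the price noise averages out. Symbols introduced below are local to this section.

### 5.1 A Quadratic Program

Divide the variables into $d$ blocks of size at most $\lceil V/d\rceil$. Put
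$$N_0=2^{\lceil V/d\rceil},\qquad \Theta=\{-N_0,\dots,N_0\},\qquad N=|\Theta|.$$
Let the $N_0$ odd members of $\Theta$ encode the assignments of each block, with repetitions if necessary.

For each literal, define a function $\psi$ on $[-N_0,N_0]$ that equals its truth value at odd integers, is zero at even integers, and is linear in between. Let $\psi_0$ be the distance to the nearest odd integer. For $t\in[-N_0,N_0]^d$, consider the equations
$$
\psi_0(t_l)=0\ \text{ for each block }l,\qquad
\psi(t_l)+\psi'(t_{l'})+\psi''(t_{l''})-1=0\ \text{ for each clause}, \tag{7}
$$
where each literal is evaluated at its own block. Let $Q$ be the number of equations. We may assume $d,Q\le N$.

A satisfying assignment solves (7). If there is none, then at every $t$ some left side has absolute value at least $1/4$. Otherwise, rounding to odd integers would satisfy every clause, because all these functions are 1-Lipschitz.

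Give each block $4N$ variables, four for each $\theta\in\Theta$, subject to
$$x^1_{l\theta}\ge\theta,\qquad x^2_{l\theta}\le\theta,\qquad x^3_{l\theta}\ge-N_0,\qquad x^4_{l\theta}\le N_0. \tag{8}$$
We also index these variables by $g$, and write $g\in l$ for those in block $l$.

Each function in (7) has the form $c+\sum_\theta c_\theta\max(t,\theta)$, with $|c_\theta|\le2$ and $|c|=O(N^2)$. Replacing $\max(t_l,\theta)$ by $x^1_{l\theta}$ turns the left sides of (7) into affine forms $A_1(x),\dots,A_Q(x)$. The linear coefficients of each form have absolute values at most 6, and these absolute values sum to at most $6N$.

Put $t_l=\frac1{3N}\sum_{g\in l}x_g$ and $\zeta=1/(108d^2QN)$, and define
$$
E(x)=\|x\|_2^2-3N\sum_lt_l^2+\zeta\sum_{e\in[Q]}A_e(x)^2-d\sum_{\theta\in\Theta}\theta^2. \tag{9}
$$

**Proposition 6.** *On the domain (8), $E(x)\ge\zeta\sum_eA_e(x)^2$ and $\|x\|_2^2\le7E(x)+2N^4$. If the formula is satisfiable, then $E(x)=0$ at a point with $\|x\|_\infty\le N_0$. Otherwise $E(x)=\Omega(N^{-4})$ throughout the domain.*

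*Proof.* Since $\sum_\theta\theta=0$, expanding the squares gives $E=\sum_lE_l+\zeta\sum_eA_e^2$, where
$$
E_l=\sum_\theta\Big[(x^1_{l\theta}+x^2_{l\theta}-\theta-t_l)^2+(x^3_{l\theta}-t_l)^2+(x^4_{l\theta}-t_l)^2+2(x^1_{l\theta}-\theta)(\theta-x^2_{l\theta})\Big].
$$
Every term is nonnegative, which proves the first inequality.

Let $t_l'$ be the point of $[-N_0,N_0]$ nearest to $t_l$. By (8), $E_l\ge N(t_l-t_l')^2$, so $Nt_l^2\le2E_l+2NN_0^2$. Hence
$$\sum_{g\in l}x_g^2=E_l+3Nt_l^2+\sum_\theta\theta^2\le7E_l+2N^3.$$
Summing over the blocks proves the second inequality.

If $t$ solves (7), set $x^1_{l\theta}=\max(t_l,\theta)$, $x^2_{l\theta}=\min(t_l,\theta)$ and $x^3_{l\theta}=x^4_{l\theta}=t_l$. Then $E=0$.

Finally, let the formula be unsatisfiable and suppose $E\le\gamma^2$, where $\gamma=1/(144N)$. The identity
$$x^1_{l\theta}-\theta=(x^1_{l\theta}+x^2_{l\theta}-2\theta)_++\min(x^1_{l\theta}-\theta,\ \theta-x^2_{l\theta})$$
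shows that $x^1_{l\theta}$ is within $2\gamma$ of $\max(t_l,\theta)$. It is therefore within $3\gamma$ of $\max(t_l',\theta)$. Thus some $|A_e(x)|\ge1/4-18N\gamma=1/8$. In all cases, $E\ge\min(\gamma^2,\zeta/64)=\Omega(N^{-4})$. ∎

### 5.2 Realization as an MMNL Instance

**Products.** Put $\varepsilon=N^{-11}$ and $u=\varepsilon x$. If (8) bounds $x_g$ below by $\theta_g$, let $o_g=\varepsilon\theta_g$. If it bounds $x_g$ above by $\theta_g$, let $o_g=\varepsilon\theta_g-1$. The box $u_g\in[o_g,o_g+1]$ lies in the scaled domain (8). In the satisfiable case it contains the scaled zero of $E$.

For each $g$, create a group of $G=N^{90}$ products. Their prices are independent and uniform on $[\frac12-\sigma(o_g+1),\ \frac12-\sigma o_g]$. Offering a fraction $y_g$ of the group corresponds to $u_g=o_g+y_g$. Add $4NdG$ *anchor* products with prices uniform on $[1-\sigma,1]$. Thus $m=8NdG$.

Each class will give equal weights to the products in a group, so it is optimal to offer the most expensive ones. We first use the *fluid model*, in which the top fraction $y_g$ has total price
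$$G\left(\tfrac12y_g-\tfrac\sigma2(u_g^2-o_g^2)\right),$$
and the anchors have average price $1-\sigma/2$.

**Classes.** Let $h(u)=h_0+\sum_gW_gu_g$, with $W_g\ge0$ and $|h_0|+\sum_gW_g\le1/100$, and let $\varsigma\in\{-1,1\}$. The class $[h,\varsigma]$ gives total weight $W_g$ to group $g$. It spreads total weight $W_0$ equally over the anchors and has no-purchase weight $v_0$, where
$$
v_0+W_0=1+h(o),\qquad(1-\sigma)W_0-v_0=\frac\varsigma4-\sigma\sum_gW_go_g^2 .
$$
For small $\sigma$, both $v_0$ and $W_0$ lie in $[1/3,2/3]$. The no-purchase probability is therefore at least $1/6$, so the class revenue is always below $1-\sigma$. Adding an anchor strictly increases this revenue, and every optimal assortment contains all anchors.

With all anchors offered, substitution shows that the fluid revenue of the class is
$$\frac12+\frac{\varsigma/8-\frac\sigma2\sum_gW_gu_g^2}{1+h(u)}. \tag{10}$$

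**Gadgets.** Let $h=\sum_gh_gu_g$, and let $k$ be affine with linear coefficients $|k_g|\le h_g$. The gadget $(h,k,\varsigma)$ consists of the classes $[h+k,\varsigma]$ and $[h-k,\varsigma]$ and two copies of $[h,-\varsigma]$. We have
$$\frac1{1+h+k}+\frac1{1+h-k}-\frac2{1+h}=\frac{2k^2}{(1+h)((1+h)^2-k^2)}.$$
By (10), whenever $|h(u)|+|k(u)|\le\vartheta\le1/2$, the four revenues sum to
$$2+\frac\varsigma4k(u)^2\,(1+O(\vartheta))-2\sigma\sum_gh_gu_g^2\,(1+O(\vartheta)). \tag{11}$$

Put $w=8\sigma/N$ and use the following gadgets.

- For each block $l$, take $h=(3-\frac1d)w\sum_{g\in l}u_g$, $\ k=w\sum_{g\in l}u_g$ and $\varsigma=1$. Each of its classes has probability $\frac1{4(d+1)}$.
- For each equation $e$, take $h=\frac wd\sum_gu_g$, $\ k=\frac{w\varepsilon}{6d}A_e(u/\varepsilon)$ and $\varsigma=-1$. Each of its classes has probability $\frac1{4(d+1)Q}$.

The probabilities sum to 1. Every class has $0\le W_g\le4w$, $\sum_gW_g\le128\sigma$ and $|h_0|=O(\sigma\varepsilon N)$, so it is well defined.

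### 5.3 Proof of Theorem 2

Sum (11) over the gadgets, with their probabilities. Before the factors $1+O(\vartheta)$ are applied, the quadratic terms add up to $\frac1{4(d+1)}$ times
$$
\frac{w^2}4\sum_l\Big(\sum_{g\in l}u_g\Big)^2-6\sigma w\|u\|_2^2-\frac{w^2\varepsilon^2}{144d^2Q}\sum_eA_e(x)^2
=-6\sigma w\varepsilon^2\Big(E(x)+d\sum_\theta\theta^2\Big).
$$
By Proposition 6 and the inequality $3N\sum_lt_l^2\le\frac43\|x\|_2^2$, each of the first three terms of (9) is $O(E+N^4)$ in absolute value. The fluid revenue is therefore
$$
F_0-\frac{6\sigma w\varepsilon^2}{4(d+1)}\,\Delta(x),\qquad\Delta(x)=E(x)+O(\vartheta)\,(E(x)+N^4),
$$
where $F_0$ is explicit and $\vartheta$ is the largest value of $|h(u)|+|k(u)|$ over the gadgets. On the box, both $\vartheta=O(\sigma)$ and $\vartheta=O(\varepsilon(\|x\|_\infty+N))$ hold.

If $E(x)\ge N^4$, then $\Delta(x)\ge E(x)/2$, because $\sigma$ is small. If $E(x)<N^4$, then $\|x\|_\infty\le3N^2$, so $\Delta(x)=E(x)+O(N^{-5})$. By Proposition 6, the minimum of $\Delta$ is $O(N^{-5})$ for a satisfiable formula and $\Omega(N^{-4})$ otherwise. For large $V$, the fluid optima in the two cases thus lie on opposite sides of a known interval of length at least $N^{-29}$.

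We now restore the random prices. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, with probability $1-o(1)$ all empirical price quantiles, in every group and among the anchors, are within $G^{-1/3}$ of their fluid values. All denominators are at least $1/3$, so revenues change by $O(G^{-1/3})=O(N^{-30})$. Rounding the fractions $y_g$ to multiples of $1/G$ changes them by $O(1/G)$. An optimal assortment therefore decides satisfiability with probability $1-o(1)$.

Next we bound the parameters. Take $L_i=v_{i0}$ and $U_i=\Psi_i([m])$, which both lie in $[1/3,2]$. Then $q_j/\pi_j=O(\max_iv_{ij})$, so
$$\chi=O(1+4Nd\cdot4w)=O(1+\sigma d).$$
Every weight $v_{ij}$ is $O((1+\sigma d)/m)$ and every $\pi_j$ is $\Omega(\sigma/m)$. Hence $\kappa=O((1+\sigma d)^2/\sigma)$, independently of $V$.

Choose $d=\lfloor c_1\phi\chi_0\rfloor$, with a small absolute constant $c_1$. For large $C_1$ this ensures $\chi\le\chi_0$. The instance has $m+n=2^{O(V/d)}$ and is built in time $2^{O(V/d)}$, with the digits of the prices sampled on demand. An algorithm running in time $(m+n)^{c\phi\chi_0}$ would decide 1-in-3-SAT with bounded error in time $2^{O((c/c_1+1/d)V)}$. For small $c$ and large $C_1$, this contradicts randomized ETH. ∎

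## 6 Conclusion

With balanced market shares and a fixed level of price noise, the MMNL assortment problem can be solved exactly in expected polynomial time under any matroid constraint. The number of classes enters only linearly. The exponent is governed by the product $\phi\chi$, and under randomized ETH this dependence is optimal up to a constant factor.

The result has limits. Its constants are very large, and it analyzes Algorithm 1 rather than an existing branch-and-cut code. It gives no polynomial bound when $\kappa$ grows quickly with $m$, and it does not cover capacity constraints with arbitrary real coefficients. We leave open whether the factor depending on $\kappa$ can be removed, and whether such constraints can be handled when their coefficients are also perturbed.
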